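# Asymptotically Optimal Quantized Cone Singularities for Conformal Flattening

Claude

*Autonomous unpublished manuscript*

Structured meshing requires cone angles that are multiples of $2\pi/m$, a constraint that the globally optimal cone placement of Soliman, Slepčev, and Crane does not handle. We solve the constrained problem to leading order as the total cone angle $\Phi$ tends to infinity. The setting is any smooth, compact, connected, oriented surface that is not flat, either closed or with isometric boundary conditions. The least $L^2$ area distortion is $(4m^{-3}\mathcal B^2+o(1))/\Phi$, where $\mathcal B$ is the least cost of carrying the Gaussian curvature along a branched network, for an explicit cost per unit length. Optimal cones concentrate on optimal networks, and randomly rounding a suitable near-optimal network gives near-optimal cones. The matching lower bound covers all quantized configurations and comes from an explicit calibration. We also find the exact leading term when the holonomy of every loop must be quantized.

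Additional Key Words and Phrases: conformal mapping, cone singularities, seamless parameterization, branched transport

## 1 INTRODUCTION

A conformal flattening keeps angles intact but changes areas. Cone singularities reduce this change by letting the target metric retain curvature at isolated points. Soliman et al. [2018] ask which cones give the least area distortion for a given total cone angle $\Phi$. Their convex relaxation is globally optimal for that budget (their Sec. 4.5), and they show that cones can make distortion arbitrarily small (their Corollary C.8).

This guarantee leaves two gaps. On a disk, the relaxed minimizer never contains an actual cone (their Theorem C.4). Moreover, their angles are arbitrary real numbers, while quadrilateral and triangle meshing need multiples of $\pi/2$ or $\pi/3$. They list optimal quantized placement as a major open question. Their relaxation says nothing about it once $\Phi\ge\int|K|\,dA$, since the relaxed distortion is then zero.

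We answer this question in the limit of many cones. For smooth, compact, connected, oriented, non-flat surfaces, Theorems 4.1 and 7.1 give:

- the exact leading term of the least distortion among quantized configurations with total angle at most $\Phi$,
- a rounding procedure whose output consists of true cones and comes within any prescribed factor $1+\delta$ of the optimum,
- the limiting distribution of optimal cones, which lies on a countable union of curves, and
- the corresponding asymptotics for seamless flattenings in every genus.

For example, the least distortion with $N$ cones of angle $\pm\pi/2$ is asymptotic to $\mathcal B^2/(8\pi N)$.

Sec. 4 formulates the problem, Sec. 5 constructs the cones, and Sec. 6 proves that they cannot be improved. The appendices contain the proofs of three technical lemmas.

## 2 RELATED WORK

*Quantized Cone Placement.* The closest result is due to Myles and Zorin [2013], who show that chains of cones can make the distortion of a seamless parameterization arbitrarily small. The idea of using chains is theirs. Later work gives numerical methods for sparse cones with bounded distortion [Fang et al. 2021] and with integer constraints [Li et al. 2022]. We know of no sharp rate or optimal constant for the quantized problem.

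*Defects in Crystals.* On closed surfaces with $m=6$, our penalized objective is the disclination energy of Bowick et al. [2000, Eqn. 13]. They predict grain boundaries at small core energy and report hints of branching. Theorem 4.1 determines the leading term in that limit. For planar dislocation models, Lauteri and Luckhaus [2016] prove the scaling law of Read and Shockley [1950], and Fortuna et al. [2025] derive an interfacial limit whose line tension is given by a cell problem. Those models fix a lattice of Burgers vectors. Here the spacing within a cone pair is free, the background is curved, and the line tension is found exactly.

*Transport and Calibration.* Our limit is a branched transport problem in the sense of Xia [2003], whose dyadic trees we use. The lower bound follows the entropy method of Jin and Kohn [2000], with new entropies adapted to the conjugate of the log conformal factor. That conjugate is the angle of a cross field, as in Bunin [2008]. We also borrow the random partitions of Calinescu et al. [2005], the lifting idea of Dávila and Ignat [2003], and classical Jacobi inversion.

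## 3 BACKGROUND

Throughout, $(M,g)$ is a smooth, compact, connected, oriented surface with smooth, possibly empty boundary. Its Gaussian curvature $K$ is not identically zero, and we identify $K$ with the measure $K\,dA$. We write $d$ for distance and $\Delta=\operatorname{div}\nabla$. Fix an integer $m\ge2$ and set
$$q:=2\pi/m,\qquad c_m:=2m^{-3/2}.$$

If $\partial M\neq\emptyset$, let $\Gamma:=\partial M$ and $\mu_0:=0$. If $M$ is closed, pick a point $o$ and let $\Gamma:=\{o\}$ and $\mu_0:=2\pi\chi(M)\delta_o$. In both cases $M^\circ:=M\setminus\Gamma$.

### 3.1 Conformal Flattening

A *quantized configuration* is a finite sum $\mu=q\sum_p n_p\delta_p$ with interior points $p$ and integers $n_p$. If $M$ is closed we require $\mu(M)=2\pi\chi(M)$. Let $\mathcal Q$ be the set of these configurations. The log conformal factor $u_\mu$ solves
$$\Delta u_\mu=K-\mu,$$
with $u_\mu=0$ on $\partial M$, or with zero mean if $M$ is closed. The area distortion and total cone angle are
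$$E(\mu):=\int_M u_\mu^2\,dA,\qquad \|\mu\|:=q\sum_p|n_p|.$$

Let $V$ be the space of $H^2$ functions vanishing on $\partial M$ (taken modulo constants if $M$ is closed), with norm $\|\Delta\varphi\|_{L^2}$. Its dual norm $\|\cdot\|_*$ is a Hilbert norm, and $E(\mu)=\|K-\mu\|_*^2$. Elliptic regularity and the embedding $H^2\subset C^{0,7/8}$ give
$$\|\delta_a-\delta_b\|_*\le C\,d(a,b)^{7/8}.\tag{1}$$

### 3.2 Segments

Fix finitely many smooth charts on closed disks and half-disks, with $\partial M$ corresponding to the flat sides, so that every set of small diameter lies in one chart. A *segment* is a curve that is straight in one of these charts, parameterized by $g$-arclength.

Any two points $a,b$ are joined by at most $C$ segments of total length at most $Cd(a,b)$. Inscribing a fine polygon replaces any Lipschitz path by a homotopic chain of segments, with the same endpoints and an arbitrarily small increase in length.

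### 3.3 Functions of Bounded Variation

We use the following facts [Ambrosio et al. 2000, Ch. 3]. Almost every superlevel set of a $BV$ function $\vartheta$ has finite perimeter. Its jump set $\Sigma$ is countably rectifiable, with normal $n$ and traces $\vartheta^\pm$. For smooth $\phi$ and bounded $\vartheta$,
$$D\phi(\vartheta)=\phi'(\vartheta)\,\tilde D\vartheta+\big(\phi(\vartheta^+)-\phi(\vartheta^-)\big)\,n\,\mathcal H^1|_\Sigma.\tag{2}$$
Here $\tilde D\vartheta$ is the diffuse part of the derivative, which does not charge $\Sigma$, and $\phi'$ is evaluated at the approximate limit of $\vartheta$.

## 4 SMOOTH FORMULATION

### 4.1 Basic Problem

We study the quantized problem in constrained and penalized form:
$$\mathcal E(\Phi):=\min\{E(\mu):\mu\in\mathcal Q,\ \|\mu\|\le\Phi\},\qquad J_\lambda(\mu):=E(\mu)+\lambda\|\mu\|.$$
The functional $J_\lambda$ is the objective of Problem 9 in Soliman et al. [2018]. Minimizers over $\mathcal Q$ exist. Indeed, bounded $\|\mu\|$ means boundedly many unit cones, $E$ is continuous in their positions by Eqn. 1, and cancellation or escape to $\partial M$ only lowers $\|\mu\|$.

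### 4.2 Networks

Define the *line tension*
$$\boxed{\ \tau(t):=\Big(\sum_{k\ge1}\frac{\sin^2(\pi kt)}{k^3}\Big)^{1/2}.\ }$$
This function is continuous, even and 1-periodic, and it vanishes exactly on $\mathbb Z$. It is subadditive, because $2\tau(s-t)$ is the $\ell^2$ distance between $(k^{-3/2}e^{2\pi iks})_k$ and $(k^{-3/2}e^{2\pi ikt})_k$. Since $\sin^2x\le|x|^{15/8}$, we also have $\tau(t)\le C|t|^{15/16}$.

A *network* $T$ is a countable family of real weights $t_i$ and Lipschitz paths $\gamma_i$, running from $a_i$ to $b_i$ and of length $\ell_i$. We require that its *mass* $\sum|t_i|\ell_i$ be finite and that
$$q\sum_i t_i\big(\varphi(b_i)-\varphi(a_i)\big)=\int_M\varphi K\,dA\tag{3}$$
for every Lipschitz $\varphi$ vanishing on $\Gamma$. By truncation, mollification and dominated convergence, it suffices to test $\varphi\in C_c^\infty(M^\circ)$. For a 1-form $\eta$ we write $T(\eta):=\sum t_i\int_{\gamma_i}\eta$. Set
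$$\operatorname{cost}(T):=\sum_i\tau(t_i)\,\ell_i,\qquad \mathcal B:=\inf_T\operatorname{cost}(T).$$
Thus a network carries curvature in units of $q$, and whole units travel for free. In particular $\mathcal B$ does not depend on $o$.

A *rectifiable network* is a countably rectifiable set $\Sigma\subset M^\circ$ with a unit tangent $\xi$ and a weight $t\in L^1(\mathcal H^1|_\Sigma)$. It acts by $T(\eta):=\int_\Sigma t\,\eta(\xi)\,d\mathcal H^1$ and must satisfy $qT(d\varphi)=\int\varphi K\,dA$ for $\varphi\in C_c^\infty(M^\circ)$. Its cost $\int_\Sigma\tau(t)\,d\mathcal H^1$ is at least $\mathcal B$, by Lemma A.2.

### 4.3 Guarantees

**Theorem 4.1.** *Under the assumptions of Sec. 3, $0<\mathcal B<\infty$ and the following hold.*

*(i) The optimal values satisfy*
$$\lim_{\Phi\to\infty}\Phi\,\mathcal E(\Phi)=\frac{4\mathcal B^2}{m^3},\qquad \lim_{\lambda\to0}\frac{\min_{\mathcal Q}J_\lambda}{\sqrt\lambda}=\frac{4\mathcal B}{m^{3/2}}.$$
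*The infima are unchanged if only cones of angle $\pm q$ are allowed.*

*(ii) For each $\delta>0$ there is a network whose random rounding $\mu$ (Sec. 5.2) satisfies $\mathbb E\,J_\lambda(\mu)\le(1+\delta)\min_{\mathcal Q}J_\lambda$ for all small $\lambda$.*

*(iii) Suppose $\lambda_j\to0$, $\mu_j\in\mathcal Q$, and $J_{\lambda_j}(\mu_j)/\min_{\mathcal Q}J_{\lambda_j}\to1$. Along a subsequence, both $\sqrt{\lambda_j}\,|\mu_j|$ and $u_{\mu_j}^2\,dA/\sqrt{\lambda_j}$ converge weakly-$*$ to*
$$c_m\,\tau(t)\,\mathcal H^1|_\Sigma$$
*for a rectifiable network of cost $\mathcal B$. The support of this measure contains $\{K\ne0\}$.*

From now on we write $\varepsilon:=\sqrt\lambda$.

## 5 ROUNDING

### 5.1 Preliminaries

Call a network *tame* if its paths are segments, $t_i\ge0$, only finitely many $\ell_i$ exceed any given positive number, and
$$\sum_i\big(t_i+\tau(t_i)\big)\,\ell_i^{1/4}<\infty.$$

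**Lemma 5.1.** *Networks of finite cost exist. Given one, $T$, and $\delta>0$, there is a tame network $T'$ with $\operatorname{cost}(T')\le\operatorname{cost}(T)+\delta$ and $|T'(\eta)-T(\eta)|\le\delta\|\eta\|_\infty$ for all smooth closed 1-forms $\eta$.*

For a segment $\gamma$ of length $\ell$ and $\omega>0$, let $Q_\gamma(\omega)$ be the squared norm, on the complexification of $V$, of the functional
$$\varphi\mapsto\int_0^\ell e^{i\omega x}(\varphi\circ\gamma)'(x)\,dx.$$

**Lemma 5.2.** *We have $\omega Q_\gamma(\omega)\le C\ell^{1/2}$, with $C$ independent of $\gamma$ and $\omega$. Moreover, $\limsup_{\omega\to\infty}\omega Q_\gamma(\omega)\le\ell/4$.*

These lemmas are proved in App. A and App. B.

### 5.2 Algorithm

Given a tame network and $\varepsilon>0$:

- Discard all segments with $\ell_i<\varepsilon$.
- On each remaining segment, set the spacing $s_i:=2\pi\sqrt m\,\varepsilon/\tau(t_i)$, or $s_i:=\varepsilon$ if $t_i\in\mathbb Z$.
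- Draw independent uniform shifts $y_i\in[0,1]$, and replace $t_i$ by the integer-valued function
$$F_i(x):=\lfloor x/s_i+y_i+t_i\rfloor-\lfloor x/s_i+y_i\rfloor .$$
- Define $\mu_i$ by $\int\varphi\,d\mu_i=q\int_0^{\ell_i}F_i\,(\varphi\circ\gamma_i)'\,dx$. Output $\mu:=\mu_0+\sum_i\mu_i$, deleting any atoms on $\partial M$.

The function $F_i$ has period $s_i$ and mean $t_i$. If $t_i\notin\mathbb Z$, it has two unit jumps per period. So $\mu\in\mathcal Q$, and along each segment $\mu$ is a periodic chain of cone pairs $\pm q$. We write $I(\eta):=\sum_i\int_0^{\ell_i}F_i\,\eta(\gamma_i')\,dx$ for the underlying integer chain.

**Proposition 5.3.** *For a tame network $T$,*
$$\limsup_{\varepsilon\to0}\varepsilon^{-1}\,\mathbb E\,J_{\varepsilon^2}(\mu)\le2c_m\operatorname{cost}(T).$$
*Moreover, $\mathbb E|I(\eta)-T(\eta)|\to0$ for every smooth 1-form $\eta$.*

*Proof. Total angle.* In expectation, a segment contributes $2t_i$ unit cones at its endpoints. If $t_i\notin\mathbb Z$, it contributes another $2\ell_i/s_i$ at jumps. Tameness gives $\sum_{\ell_i\ge\varepsilon}t_i\le C\varepsilon^{-1/4}$, so
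$$\varepsilon^2\,\mathbb E\|\mu\|\le c_m\varepsilon\operatorname{cost}(T)+O(\varepsilon^{7/4}).$$

*Bias.* We have $\mathbb E\mu_i=qt_i(\delta_{b_i}-\delta_{a_i})$. By Eqns. 1 and 3,
$$\|K-\mathbb E\mu\|_*\le C\sum_{\ell_i<\varepsilon}t_i\ell_i^{7/8}\le C\varepsilon^{5/8}.$$

*Variance.* Since the $\mu_i$ are independent,
$$\mathbb E\,E(\mu)=\|K-\mathbb E\mu\|_*^2+\sum_i\mathbb E\|\mu_i-\mathbb E\mu_i\|_*^2.$$
The $k$th Fourier coefficient of $F_i$ has modulus $|\sin\pi kt_i|/(\pi|k|)$. Parseval's identity in the variable $y_i$ gives, with $\omega_k:=2\pi k/s_i$,
$$\mathbb E\|\mu_i-\mathbb E\mu_i\|_*^2=\frac{q^2s_i}{\pi^3}\sum_{k\ge1}\frac{\sin^2\pi kt_i}{k^3}\,\omega_kQ_{\gamma_i}(\omega_k).\tag{4}$$
By Lemma 5.2, $\varepsilon^{-1}$ times this expression is at most $C\tau(t_i)\ell_i^{1/2}$, which is summable in $i$. Its upper limit is at most
$$\frac{q^2s_i\,\tau(t_i)^2\ell_i}{4\pi^3\varepsilon}=c_m\tau(t_i)\ell_i.$$
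The reverse Fatou lemma now gives the first claim.

For the second claim, each term $\int(F_i-t_i)\eta(\gamma_i')\,dx$ is $O(s_i)$, and its expected modulus is at most $2t_i\ell_i\|\eta\|_\infty$. The discarded mass tends to zero, so dominated convergence applies. □

## 6 OPTIMALITY

**Proposition 6.1.** *Let $\varepsilon_j\to0$ and $\mu_j\in\mathcal Q$ with $J_{\varepsilon_j^2}(\mu_j)=O(\varepsilon_j)$. Along a subsequence, $\varepsilon_j^{-1}u_{\mu_j}^2dA\rightharpoonup\nu_1$ and $\varepsilon_j|\mu_j|\rightharpoonup\nu_2$ on $M$, and there is a rectifiable network with*
$$\kappa\nu_1+\kappa^{-1}\nu_2\ \ge\ 2c_m\,\tau(t)\,\mathcal H^1|_\Sigma\qquad\text{for all }\kappa>0.\tag{5}$$
*The support of the right-hand side contains $\{K\neq0\}$.*

### 6.1 The Conjugate Angle

For $\mu\in\mathcal Q$, put $v:=mu_\mu$ and $N:=\sum|n_p|$. Then
$$\Delta v=mK-2\pi\sum_p n_p\delta_p.$$
Near a cone, $v=-n_p\log|z|$ plus a smooth function, where $z$ is an isothermal coordinate.

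The form $\alpha_0:=m*du_{\mu_0}$ is smooth and integrable on $M^\circ$, where $d\alpha_0=mK\,dA$. The form $*dv-\alpha_0$ is closed away from the cones and $\Gamma$, and its period around each puncture lies in $2\pi\mathbb Z$. Its periods modulo $2\pi$ therefore define a character of $H_1(M;\mathbb Z)$.

Represent this character by a smooth closed form $h$, taken from a fixed bounded subset of a finite-dimensional space, and put $\alpha:=\alpha_0+h$. Away from the cones there is then a smooth function $\theta$ on $M^\circ$, with values in $\mathbb R/2\pi\mathbb Z$, such that
$$d\theta=*dv-\alpha,\qquad d\alpha=mK\,dA.\tag{6}$$
This is the step that uses quantization.

### 6.2 Calibration

Let $\phi(\theta)=\sum_{k\ne0}\hat\phi_ke^{ik\theta}$ be a real trigonometric polynomial. Call it *normalized* if $\sum|k|^3|\hat\phi_k|^2=1$. Define
$$G(s):=\begin{cases}e^{-s}&s\ge0,\\(2s^2-2s+1)\,e^{s}&s<0,\end{cases}\qquad \Psi(v,\theta):=\sum_{k\ne0}\hat\phi_k\,G(kv)\,e^{ik\theta}.$$
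The function $G$ is $C^2$ and decays exponentially. It satisfies $G(0)=1$ and $G'+G=4s^2e^s\mathbf 1_{s<0}$. Hence $\Psi(0,\theta)=\phi(\theta)$ and
$$\Psi_v-i\Psi_\theta=vR,\qquad R(v,\theta):=4v\sum_{k:\,kv<0}k^3\hat\phi_k\,e^{kv}e^{ik\theta}.\tag{7}$$
Since $\int_0^\infty v^2e^{-2|k|v}dv=1/(4|k|^3)$ and $|\hat\phi_{-k}|=|\hat\phi_k|$, a normalized $\phi$ gives
$$\iint_{v>0}|R|^2\,dv\,d\theta=\iint_{v<0}|R|^2\,dv\,d\theta=4\pi.\tag{8}$$

The next lemma is a local degree formula: each unit cone accounts for one covering of a half-cylinder by the map $(v,\theta)$.

**Lemma 6.2.** *Let $\phi$ be normalized, $\zeta\in C_c^\infty(M^\circ)$, and $\|v\|_{L^2}\le1$. Then*
$$\int\zeta\,|R(v,\theta)|^2|\nabla v|^2\,dA=4\pi\sum_p|n_p|\,\zeta(p)+O\big(\sqrt{1+N}\big),$$
*with a constant independent of $\mu$.*

*Proof.* Test the equation for $v$ against $\arctan v$, after removing small disks around the cones. This gives
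$$\int\frac{|\nabla v|^2}{1+v^2}\,dA=\pi^2N-m\int K\arctan v\,dA.$$
By Cauchy–Schwarz, $\|\nabla v\|_{L^1}\le C\sqrt{1+N}$.

The function $w:=|R|^2$ is $C^1$ and decays exponentially in $v$. Let $\bar w(v)$ be its mean over $\theta$, and put
$$W(v):=\int_0^v\bar w,\qquad e(v,\theta):=\int_0^\theta\big(w(v,\cdot)-\bar w(v)\big).$$
Then $e$ is periodic in $\theta$ and decays exponentially in $v$. By Eqn. 8, $W(\pm\infty)=\pm2$.

The form $\beta:=W\,d\theta-e\,dv$ satisfies
$$d\beta=w\,dv\wedge d\theta=w|\nabla v|^2dA-w\,dv\wedge\alpha,\qquad|\beta|\le C(|\nabla v|+|\alpha|).$$
Apply Stokes' theorem to $\zeta\beta$ outside small disks around the cones. On the clockwise circle around $p$, we have $\oint d\theta=2\pi n_p$, $W\to2\operatorname{sgn}n_p$, and $e\to0$. That circle therefore contributes $4\pi|n_p|\zeta(p)$ in the limit. The remaining terms $\int d\zeta\wedge\beta$ and $\int\zeta w\,dv\wedge\alpha$ are $O(1+\|\nabla v\|_{L^1})$. □

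### 6.3 Passing to the Limit

*Proof of Proposition 6.1.* Pass to a subsequence along which both measures converge and $\alpha_j\to\alpha$ locally uniformly on $M^\circ$. We have $\|v_j\|_{L^2}^2=O(\varepsilon_j)$ and $N_j=O(1/\varepsilon_j)$.

For $\zeta\ge0$, Cauchy–Schwarz and Lemma 6.2 give
$$\begin{aligned}\limsup_j\int\zeta\,|v_jR|\,|\nabla v_j|\,dA&\le\Big(m^2\!\int\zeta\,d\nu_1\Big)^{1/2}\Big(2m\!\int\zeta\,d\nu_2\Big)^{1/2}\\&\le\frac{\sqrt2}{c_m}\int\zeta\,d(\kappa\nu_1+\kappa^{-1}\nu_2).\end{aligned}\tag{9}$$

*Compactness.* The functions $\Psi_j:=\Psi(v_j,\theta_j)$ are uniformly bounded and lie in $W^{1,1}_{\rm loc}(M^\circ)$. In an isothermal chart, Eqns. 6 and 7 give
$$\partial_z\Psi_j=v_jR\,\partial_zv_j+O(|\alpha_j|).$$
By Eqn. 9, this is bounded in $L^1_{\rm loc}$. For a cutoff $\zeta$ we have $\zeta\Psi_j=(\pi\bar z)^{-1}*\partial_z(\zeta\Psi_j)$. The kernel is locally integrable, so $(\Psi_j)$ is precompact in $L^1_{\rm loc}$.

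Also $|\Psi_j-\phi(\theta_j)|\le C|v_j|$. Taking $\phi=\sqrt2\cos$ and $\phi=\sqrt2\sin$, we may assume that $e^{i\theta_j}\to e^{i\theta}$ and $v_j\to0$ almost everywhere.

*The limit inequality.* Let $X$ be a smooth vector field with compact support in $M^\circ$, and let $X^\perp$ be its positive quarter turn. Write $\Psi=P+iS$ with $P,S$ real. By Eqn. 6,
$$\begin{aligned}\operatorname{div}(PX+SX^\perp)={}&P\operatorname{div}X+S\operatorname{div}X^\perp-P_\theta\,\alpha_j(X)-S_\theta\,\alpha_j(X^\perp)\\&+(P_v+S_\theta)\,X\cdot\nabla v_j+(S_v-P_\theta)\,X^\perp\cdot\nabla v_j,\end{aligned}$$
where all functions are evaluated at $(v_j,\theta_j)$.

The left side integrates to zero. By Eqn. 7, the second line is bounded by $|X|\,|v_jR|\,|\nabla v_j|$. The first line converges boundedly to $\phi(\theta)\operatorname{div}X-\phi'(\theta)\alpha(X)$. Apply Eqn. 9 with $\zeta\ge|X|$ approaching $|X|$. For every normalized $\phi$ we obtain
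$$\big|D\phi(\theta)+\phi'(\theta)\,\alpha\big|\le\frac{\sqrt2}{c_m}\big(\kappa\nu_1+\kappa^{-1}\nu_2\big)\tag{10}$$
as measures on $M^\circ$. In particular, $e^{i\theta}$ has finite total variation on $M^\circ$.

*The network.* Choose $s\in(-1,1)$ so that $\{\cos\theta>s\}$ has finite perimeter. Use one Lipschitz branch of the argument on this set and another on its complement. This gives a bounded $\vartheta\in BV(M^\circ)$ with $e^{i\vartheta}=e^{i\theta}$. On its jump set $\Sigma$, put $t:=(\vartheta^+-\vartheta^-)/2\pi$, which is integrable. By Eqn. 2, the left side of Eqn. 10 equals
$$|\phi'(\vartheta)|\,|\tilde D\vartheta+\alpha|+|\phi(\vartheta^+)-\phi(\vartheta^-)|\,\mathcal H^1|_\Sigma .$$

Now take the pointwise supremum of the densities over a countable dense family of normalized $\phi$. By the equality case of Cauchy–Schwarz,
$$\sup_\phi|\phi'(\vartheta)|^2=\sum_{k\ne0}\frac1{|k|}=\infty,\qquad \sup_\phi|\phi(\vartheta^+)-\phi(\vartheta^-)|^2=\sum_{k\ne0}\frac{4\sin^2\pi kt}{|k|^3}=8\tau(t)^2.$$
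The first identity forces $\tilde D\vartheta=-\alpha$. The second gives Eqn. 5.

For a smooth closed form $\eta$ with compact support in $M^\circ$, we have $\int\eta\wedge D\vartheta=0$. With $\xi:=n^\perp$, this reads
$$2\pi\int_\Sigma t\,\eta(\xi)\,d\mathcal H^1=-\int_M\eta\wedge\alpha.\tag{11}$$
For $\eta=d\varphi$ the right side is $m\int\varphi K\,dA$. Hence $(\Sigma,\xi,t)$ is a rectifiable network.

Finally, suppose $\tau(t)=0$ almost everywhere on $\Sigma\cap U$, where $U\subset M^\circ$ is open. Then $f:=e^{i\vartheta}$ satisfies $df=-if\alpha$ on $U$. Hence $f$ is smooth there and $0=d(df)=-if\,d\alpha$, so $K=0$ on $U$. □

### 6.4 Proof of Theorem 4.1

Lemma 5.1 and Proposition 5.3 give $\mathcal B<\infty$ and $\limsup\varepsilon^{-1}\min J_{\varepsilon^2}\le2c_m\mathcal B$. Proposition 6.1 with $\kappa=1$ and Lemma A.2 give the matching lower limit. This proves the second limit in (i).

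For any sequence with $\varepsilon_j^{-1}J_{\varepsilon_j^2}(\mu_j)\to2c_m\mathcal B$, comparing total masses in Eqn. 5 shows that the limit network has cost $\mathcal B$ and that
$$\nu_1+\nu_2=\nu_*:=2c_m\tau(t)\mathcal H^1|_\Sigma.$$
The support statement gives $\nu_*\neq0$, so $\mathcal B>0$. Part (ii) now follows from Lemma 5.1 and Proposition 5.3.

Write $\nu_1=x\nu_*$. Eqn. 5 says that $\kappa x+(1-x)/\kappa\ge1$ almost everywhere for all rational $\kappa>0$. This forces $x=1/2$ and proves (iii).

Put $c:=c_m\mathcal B$. Taking $\varepsilon=c/\Phi$ gives
$$\mathcal E(\Phi)\ge\min J_{\varepsilon^2}-\varepsilon^2\Phi=(c^2+o(1))/\Phi.$$
Conversely, by (iii), minimizers of $J_{\varepsilon^2}$ satisfy $\varepsilon\|\mu\|\to c$ and $E(\mu)/\varepsilon\to c$. With $\varepsilon=(1+\delta)c/\Phi$ they are admissible for large $\Phi$, so $\limsup\Phi\,\mathcal E(\Phi)\le(1+\delta)c^2$. Letting $\delta\to0$ proves the first limit.

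Finally, splitting a multiple cone into nearby unit cones preserves $\|\mu\|$ and changes $E$ arbitrarily little, by Eqn. 1. □

## 7 EXTENSIONS

Call $\mu\in\mathcal Q$ *seamless* if the flat metric $e^{2u_\mu}g$ has rotational holonomy in $q\mathbb Z$ along every loop avoiding the cones. This is automatic on a disk or a sphere, but not in general.

A conformal factor $u$ changes holonomy by the periods of $*du$, up to a fixed sign. So there is a fixed smooth closed form $h_*$ on $M$ such that $\mu$ is seamless exactly when Eqn. 6 can be solved with $\alpha=\alpha_*:=\alpha_0+h_*$. Call a network *seamless* if
$$2\pi\,T(\eta)=-\int_M\eta\wedge\alpha_*$$
for all smooth closed $\eta$ with compact support in $M^\circ$. Let $\mathcal B_*$ be the infimum of the cost over seamless networks.

**Theorem 7.1.** *Under the assumptions of Sec. 3, $\mathcal B\le\mathcal B_*<\infty$. The two limits in Theorem 4.1(i), and statement (iii), hold for seamless configurations and networks with $\mathcal B_*$ in place of $\mathcal B$.*

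*Proof.* In Proposition 6.1 take $\alpha_j=\alpha_*$. By Eqn. 11 the limit network is seamless, and Lemma A.2 gives the lower bound. Once the upper bound is proved, Sec. 6.4 applies unchanged.

*Holonomy.* Let $C_1,\dots,C_L\subset M^\circ$ be simple closed curves forming a basis of $H_1(M;\mathbb Z)$. Let $\rho_k:M\to\mathbb R/\mathbb Z$ be smooth, rise from $0$ to $1$ across a collar of $C_k$, and vanish elsewhere. Put $\eta_k:=d\rho_k$.

By Poincaré–Lefschetz duality, the $\eta_k$ span the compactly supported cohomology of $M^\circ$. There are also finite integer chains of segments $Z_l$, closed or ending on $\partial M$, with $Z_l(\eta_k)=\delta_{kl}$. Adding real multiples of the $Z_l$ makes any network seamless, so $\mathcal B_*<\infty$.

A configuration is seamless exactly when all the numbers
$$H_k(\mu):=\frac1{2\pi}\int_{C_k}(*dv-\alpha_*)\in\mathbb R/\mathbb Z$$
vanish. Orient $C_k$ so that the direction of increasing $\rho_k$, followed by the tangent, is a positive frame. Stokes' theorem on the collar gives
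$$H_k(\mu)\equiv\frac1{2\pi}\int\eta_k\wedge(*dv-\alpha_*)-\sum_pn_p\rho_k(p)\pmod 1.\tag{12}$$

Let $f_k\in V$ solve $\Delta f_k=\operatorname{div}\eta_k$. Then
$$\int\eta_k\wedge*dv=-\int v\,\Delta f_k\,dA=-m\int f_k\,d(K-\mu).$$
Hence
$$H_k(\mu)=\text{const}+\sum_pn_pD_k(p),\qquad D_k:=f_k-\rho_k.\tag{13}$$
The maps $D_k$ are smooth and vanish on $\partial M$, and $Z_l(dD_k)=-\delta_{kl}$. In particular, seamlessness is a closed condition, so minimizers exist.

*Rounding.* Fix a small $\delta>0$ and a seamless network $T$ of cost at most $\mathcal B_*+\delta$. Round the network $T'$ given by Lemma 5.1. By Proposition 5.3, the event that $|I(\eta_k)-T'(\eta_k)|\le\delta$ for all $k$ has probability tending to one. So for small $\varepsilon$, some outcome in this event has
$$J_{\varepsilon^2}(\mu)\le(2c_m\mathcal B_*+C\delta)\,\varepsilon.$$
Since $\sum n_p\rho_k(p)\equiv I(\eta_k)$, Eqn. 12 gives
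$$H_k(\mu)\equiv T(\eta_k)-I(\eta_k)+O\big(\sqrt{E(\mu)}\big).$$
Thus $H_k(\mu)$ has a real representative $\sigma_k$ with $|\sigma_k|\le C\delta$.

*Correction.* Round the segments of $\sum_l\sigma_lZ_l$ as in Sec. 5.2, reversing those with negative weight, but use the common spacing $s:=\varepsilon/\sqrt\delta$. Let $\mu'$ be the sum of the resulting measures $\mu_i$. It has zero expectation as a functional on $V$. By Eqn. 4 and Lemma 5.2, some outcome satisfies
$$\|\mu'\|_*^2\le Cs\max_l\tau(\sigma_l)^2\le C\delta\varepsilon.$$
Every outcome has $\|\mu'\|\le C(1+1/s)$. By Eqn. 13, adding $\mu'$ changes $H_k$ by $-\sigma_k+O(s)$.

The forms $dD_k$ are linearly independent. So there are tangent vectors $X_l$ at interior points $p_l$ for which the matrix $(dD_k(X_l))$ is invertible. By the inverse function theorem, $L$ cone pairs $q(\delta_{\exp(x_lX_l)}-\delta_{p_l})$ with $x_l=O(s)$ remove the remaining holonomy exactly. By Eqn. 1, their dual norm is $O(s^{7/8})=o(\sqrt\varepsilon)$.

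The result is seamless and has $J_{\varepsilon^2}\le(2c_m\mathcal B_*+C\sqrt\delta+o(1))\,\varepsilon$. Let $\varepsilon\to0$ and then $\delta\to0$. □

## 8 LIMITATIONS AND FUTURE WORK

The results are asymptotic. They give no rate for the error terms and do not identify the best configuration for a small budget. The line tension is explicit, but $\mathcal B$ is the value of a nonconvex problem, and we give no efficient method for finding a near-optimal network. We treat smooth surfaces and rotational holonomy only; integer grid maps also constrain translations. It would be interesting to adapt the rounding procedure to triangle meshes, and the calibration to $L^p$ distortion.

## REFERENCES

L. Ambrosio, N. Fusco, and D. Pallara. 2000. *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford University Press.

M. Bowick, D. Nelson, and A. Travesset. 2000. Interacting topological defects on frozen topographies. *Phys. Rev. B* 62.

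G. Bunin. 2008. A continuum theory for unstructured mesh generation in two dimensions. *Comput. Aided Geom. Design* 25.

G. Calinescu, H. Karloff, and Y. Rabani. 2005. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.* 34.

J. Dávila and R. Ignat. 2003. Lifting of BV functions with values in $S^1$. *C. R. Math.* 337.

Q. Fang, W. Ouyang, M. Li, L. Liu, and X.-M. Fu. 2021. Computing sparse cones with bounded distortion for conformal parameterizations. *ACM Trans. Graph.* 40, 6.

M. Fortuna, A. Garroni, and E. Spadaro. 2025. On the Read–Shockley energy for grain boundaries in 2D polycrystals. *Comm. Pure Appl. Math.* 78, 8.

W. Jin and R. Kohn. 2000. Singular perturbation and the energy of folds. *J. Nonlinear Sci.* 10.

G. Lauteri and S. Luckhaus. 2016. An energy estimate for dislocation configurations and the emergence of Cosserat-type structures in metal plasticity. arXiv:1608.06155.

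M. Li, Q. Fang, W. Ouyang, L. Liu, and X.-M. Fu. 2022. Computing sparse integer-constrained cones for conformal parameterizations. *ACM Trans. Graph.* 41, 4.

A. Myles and D. Zorin. 2013. Controlled-distortion constrained global parametrization. *ACM Trans. Graph.* 32, 4.

W. Read and W. Shockley. 1950. Dislocation models of crystal grain boundaries. *Phys. Rev.* 78.

Y. Soliman, D. Slepčev, and K. Crane. 2018. Optimal cone singularities for conformal flattening. *ACM Trans. Graph.* 37, 4.

Q. Xia. 2003. Optimal paths related to transport problems. *Commun. Contemp. Math.* 5.

## A NETWORKS (DETAILS)

The *boundary* of a weighted family of paths is $\sum t_i(\delta_{b_i}-\delta_{a_i})$, viewed as a functional on Lipschitz functions. To *join* two points means to connect them by segments as in Sec. 3.2. Negative weights are removed by reversing paths.

**Lemma A.1.** *Let $0<r\le\operatorname{diam}M$. Let $\pi:M\to M$ be a Borel map with $r$-separated range and $d(x,\pi x)\le2r$. There is a family of segments with boundary $(K-\pi_\#K)/q$ that satisfies the tameness conditions and has mass and cost at most $Cr^{7/8}$.*

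*Proof.* Put $r_j:=2^{-j}r$ and $\pi_0:=\pi$. For $j\ge1$, let $\pi_j$ be a Borel nearest-point map onto a maximal $r_j$-separated set. Whenever the set $\{\pi_j=a,\ \pi_{j+1}=b\}$ is nonempty, join $a$ to $b$ with weight $q^{-1}\int K\,dA$, the integral being taken over that set. The boundaries telescope to $(K-\pi_\#K)/q$.

Level $j$ has $O(r_j^{-2})$ segments, each of length $O(r_j)$ and weight $O(r_j^2)$. Since $\tau(t)\le C|t|^{15/16}$, this level contributes $O(r_j^{7/8})$ to the mass and cost, and $O(r_j^{1/8})$ to the tameness sum. □

*Proof of Lemma 5.1.* Lemma A.1, with $r=\operatorname{diam}M$ and $\pi$ a constant map into $\Gamma$, gives a network of finite cost.

Given $T$, choose $n$ so that the paths with $i>n$ have total mass and cost at most $\delta$. Put
$$\sigma:=K/q-\sum_{i\le n}t_i(\delta_{b_i}-\delta_{a_i}).$$
For Lipschitz $\varphi$ vanishing on $\Gamma$, Eqn. 3 becomes
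$$\sum_{i>n}t_i\big(\varphi(b_i)-\varphi(a_i)\big)=\int\varphi\,d\sigma.\tag{14}$$

*Snapping to a net.* For small $r$, list a maximal $r$-separated subset of $\Gamma$, and extend the list to a maximal $r$-separated subset of $M$. Draw $\rho$ uniformly from $[r,2r]$, and let $\pi x$ be the first listed point at distance less than $\rho$ from $x$. Then $\pi(\Gamma)\subset\Gamma$.

If $\pi a\neq\pi b$, then $\rho$ lies between $d(a,c)$ and $d(b,c)$ for one of the boundedly many listed points $c$ within $2r$ of $a$ or $b$. Since also $d(\pi a,\pi b)\le d(a,b)+4r$, we get
$$\mathbb P(\pi a\ne\pi b)\le C\,d(a,b)/r,\qquad\mathbb E\,d(\pi a,\pi b)\le C\,d(a,b).$$

Take a listed point $c\notin\Gamma$ and any bounded measurable function $f(\rho)$. The function $x\mapsto\mathbb E[f(\rho)\mathbf 1_{\pi x=c}]$ is Lipschitz and vanishes on $\Gamma$, so it may be inserted into Eqn. 14. Since $f$ is arbitrary, Fubini's theorem shows that for almost every $\rho$,
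$$\sum_{i>n}t_i(\delta_{\pi b_i}-\delta_{\pi a_i})=\pi_\#\sigma\quad\text{off }\Gamma,\qquad \sum_{i>n}|t_i|\mathbf 1_{\pi a_i\ne\pi b_i}<\infty.$$
Fix such a $\rho$ for which also $\sum_{i>n}(|t_i|+\tau(t_i))\,d(\pi a_i,\pi b_i)\le C\delta$.

*Assembly.* The network $T'$ has four parts.

- Fine polygons inscribed in $\gamma_1,\dots,\gamma_n$, with the original weights.
- For each ordered pair of distinct listed points, one join whose weight is the sum of those $t_i$, $i>n$, with $(\pi a_i,\pi b_i)$ equal to that pair. By subadditivity and continuity of $\tau$, this finite family has mass and cost at most $C\delta$.
- Joins from $\pi a_i$ to $a_i$ and from $b_i$ to $\pi b_i$, with weight $t_i$, for $i\le n$.
- The family from Lemma A.1.

The last two parts together have boundary $\sigma-\pi_\#\sigma$, and their mass and cost tend to zero with $r$. So $T'$ satisfies Eqn. 3, is tame, and for small $r$ has cost at most $\operatorname{cost}(T)+C\delta$.

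The polygons are homotopic to the original paths. All other parts of $T$ and $T'$ have total mass at most $C\delta$. This gives the estimate for closed forms, and rescaling $\delta$ completes the proof. □

**Lemma A.2.** *Given a rectifiable network and $\delta>0$, there is a network with the same action on 1-forms whose cost is larger by at most $\delta$.*

*Proof.* Up to a null set, $\Sigma$ is a countable disjoint union of Borel subsets of $C^1$ arcs. Distribute $\delta$ among these arcs. It then suffices to treat one arc with an integrable weight $t$, extended by zero.

Since $\tau$ is bounded and continuous, there are step functions $t^k\to t$ with
$$\sum_k\int\big(|t^k-t|+\tau(t^k-t)\big)\le\delta/2.$$
Write $t=t^1+\sum_k(t^{k+1}-t^k)$, and regard each constant piece of each term as a weighted path. The mass is finite. By subadditivity, the cost is at most $\int\tau(t)+\delta$. □

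## B OSCILLATION ESTIMATES

*Proof of Lemma 5.2. Uniform bound.* Let $\|\Delta\varphi\|_{L^2}\le1$. Extend $\varphi$ from the chart containing $\gamma$ to $H^2(\mathbb R^2)$ and apply the trace theorem. Then $f:=(\varphi\circ\gamma)'$ extends to $\mathbb R$ with $\|f\|_{H^{1/2}}\le C$. The constant is uniform, because there are finitely many charts and the arclength reparameterizations have uniformly bounded derivatives. In particular,
$$\|f\|_{L^4}\le C,\qquad\|f-f(\cdot+h)\|_{L^2}\le Ch^{1/2}.$$

Put $h:=\pi/\omega$. If $h\ge\ell$, Hölder's inequality gives $|\int_0^\ell e^{i\omega x}f|\le C\ell^{3/4}\le C\ell^{1/4}h^{1/2}$. If $h<\ell$, shifting by $h$ reverses the sign of $e^{i\omega x}$, so
$$2\Big|\int_0^\ell e^{i\omega x}f\,dx\Big|\le\ell^{1/2}\|f-f(\cdot+h)\|_{L^2}+2h^{3/4}\|f\|_{L^4}\le C\ell^{1/4}h^{1/2}.$$
In both cases, squaring gives the first claim.

*Sharp bound.* If $\gamma\subset\partial M$, then $Q_\gamma=0$. Otherwise only its endpoints can lie on $\partial M$. The quantity $\sqrt{Q_\gamma}$ is subadditive under subdivision, so the uniform bound lets us remove short end pieces. We may therefore assume that $\gamma$ lies in the interior.

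Take $\omega_j\to\infty$ and $\|\Delta\varphi_j\|_{L^2}\le1$, and define
$$\Lambda_j\varphi:=\omega_j^{1/2}\int_0^\ell e^{i\omega_jx}(\varphi\circ\gamma)'\,dx.$$
The functionals $\Lambda_j$ are uniformly bounded and tend to zero on smooth functions. They therefore tend to zero on every fixed $\varphi\in V$. Passing to a subsequence and subtracting the weak limit, we may assume $\varphi_j\rightharpoonup0$ and $\limsup\|\Delta\varphi_j\|_{L^2}\le1$. Then $\varphi_j\to0$ in $H^1$.

Use Fermi coordinates $(x,y)$ along a slight extension of $\gamma$. On the strip $|y|<\delta$, the metric is $(1+O(\delta))dx^2+dy^2$. Let $\psi_j$ be $\varphi_j$ times a fixed cutoff that is supported in this strip and equals one near $\gamma$. The lower-order terms tend to zero, so
$$\limsup_j\|\Delta_{\mathbb R^2}\psi_j\|_{L^2}\le1+C\delta.$$

Put $f_j:=\partial_x\psi_j(\cdot,0)$. By compactness of the trace, $f_j\to0$ in $L^2$. With the unitary Fourier transform, Cauchy–Schwarz and the identity $\int_{\mathbb R}(\xi^2+\eta^2)^{-2}d\eta=\pi/(2|\xi|^3)$ give
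$$\int|\xi|\,|\hat f_j(\xi)|^2\,d\xi\le\tfrac14\|\Delta_{\mathbb R^2}\psi_j\|_{L^2}^2.$$

Finally, write
$$\Lambda_j\varphi_j=\omega_j^{1/2}\int\hat f_j(\xi)\,k(\xi+\omega_j)\,d\xi,\qquad k(\xi):=(2\pi)^{-1/2}\int_0^\ell e^{i\xi x}dx.$$
Here $\|k\|_{L^2}^2=\ell$ and $|k(\xi)|\le1/|\xi|$. The frequencies $|\xi|\ge(1-\delta)\omega_j$ contribute at most $\tfrac12\sqrt{\ell/(1-\delta)}\,\|\Delta_{\mathbb R^2}\psi_j\|_{L^2}$. On the remaining frequencies $|\xi+\omega_j|\ge\delta\omega_j$, so they contribute at most $C\delta^{-1/2}\|f_j\|_{L^2}\to0$. Letting $\delta\to0$ gives $\limsup|\Lambda_j\varphi_j|^2\le\ell/4$. □
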